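# Sharp Limits of Recursive Interpolation for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recursive Interpolation Method (RIM) augments a time series by passing it through an exponential moving average with random weights. Its published analysis gives a learning bound and a variance reduction theorem. We determine how far such guarantees can be taken for nondegenerate Gaussian series of length $d+1$, for a class of weight laws that includes the uniform law. Both are governed by one number $\rho$, the largest factor by which RIM can multiply the standard deviation of a linear feature. In the worst case over bounded losses, an optimal risk $\varepsilon\to0$ becomes $\varepsilon^{1/\rho^2+o(1)}$ after augmentation. In a mean estimation problem, the moment threshold for $\sqrt N$-consistency rises from $2$ to $2\rho^2$. Our main result is that every such series with increments of equal variance has $\rho\ge\frac2\pi\log d-O(\log\log d)$, and that $1/f$ noise attains this bound. White noise has $\rho=\sqrt{d+1}$. We also find the optimum for unequal variances and prove a version for half-spaces that is uniform in the length. For uniform weights and uniform data on a cube, the worst-case variance inflation is exactly $4^d$.

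## 1 Introduction

Data augmentation is best understood when the transformations preserve the law of the data. Time series rarely come with such transformations, so one uses transformations that keep a trajectory close to the original. Aboussalah, Kwon, Patel, Chi and Lee [1] proposed RIM for this purpose. It replaces each observation by a random convex combination of that observation and the previous output.

They give two kinds of guarantee. Their learning bound [1, Theorem 3.2] contains the mean distance between a series and its augmentation, a term that persists even when the sample is large and the optimal risk is tiny. Their variance reduction theorem [1, Theorem 3.5] treats the augmented loss as a conditional expectation. For general losses this requires RIM to preserve the law of the data, which happens only for constant series. We therefore ask what can be guaranteed for nondegenerate data, and which series suit RIM best.

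We answer both questions for Gaussian series. The best case lies between white noise and a random walk, at the spectrum $1/f$.

**Contributions.** We prove the following.

- Among Gaussian series with increments of equal variance, the least distortion $\rho$ is $\frac2\pi\log d+O(\log\log d)$, and $1/f$ noise achieves this estimate. We also find the optimum when the variances differ (Theorem 3.1).
- For Gaussian series, under conditions on the weights that the uniform law satisfies, we derive sharp worst-case guarantees:
  - a learning bound with the optimal exponent $1/\rho^2$ on the optimal risk (Theorem 3.3);
  - matching bounds for half-spaces in long series (Theorem 3.4);
  - the moment threshold $2\rho^2$ for asymptotic normality of an augmented mean (Theorem 3.5).
- For uniform weights and any density that is positive and continuous at a constant series, the worst-case variance inflation is at least $4^d$. This is sharp (Theorem 3.6).

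**Outline of the paper.** Section 2 reviews earlier work. Section 3 sets up the problem and states the results. Section 4 works out examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Work

**Augmentation and Variance.** Chen, Dobriban and Lee [2] prove variance reduction under exact group invariance, and a bias–variance trade-off under approximate invariance. Huang, Orbanz and Austern [3] show that augmentation can increase variance. Harmful regimes for linear models appear in [4, 5]. So it is known that augmentation can hurt. What is new here is a lower bound for RIM that covers every Gaussian covariance, together with matching examples.

**Learning under a Change of Distribution.** Bounding one risk by a power of another through Hölder's inequality is a standard device [6]. Our exponent is a relative of the transfer exponent of Hanneke and Kpotufe [7]. We use this device to reduce the statistical questions to the study of $\rho$.

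**Partial Sums and Square Variation.** Kwapień and Pełczyński [8] used a Hilbert matrix to prove a logarithmic lower bound for triangular truncation. The factorization norm of the $d\times d$ summation matrix is $\frac1\pi\log d+O(1)$ (Mathias [9]). Its square root, which is a $1/f$ filter, achieves this estimate (Bennett [10]; Fichtenberger, Henzinger and Upadhyay [11]). Lewko and Lewko [12] prove a Rademacher–Menshov inequality of order $\log d$ for square variation. The closeness of square variation to smoothness of order $1/2$ goes back to Bergh and Peetre [13].

Our Hilbert filter and our extremal process are inspired by these works. RIM requires control of $2^d$ operators at once. The constant $2/\pi$ comes from an iterated differencing argument for the lower bound and a localized energy inequality for the upper bound.

## 3 Theoretical Limits of the Recursive Interpolation Method

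### 3.1 RIM and Its Distortion

Throughout, $d\ge3$ and logarithms are natural. A sample is $s=(x,y)$, with $x=(x_0,\dots,x_d)$ and a label $y$ from a finite set. RIM draws $\lambda_1,\dots,\lambda_d$ independently from a law $\mathcal D\ne\delta_0$ on $[0,1)$. It returns $s_\lambda=(M_\lambda x,y)$, where

$$
(M_\lambda x)_0=x_0,\qquad (M_\lambda x)_i=(1-\lambda_i)x_i+\lambda_i(M_\lambda x)_{i-1}.
$$

RIM multiplies the first increment by $1-\lambda_1$. If it preserves the law of $x$, this increment must vanish almost surely, and by induction so must all the others.

For $0\in S\subseteq\{0,\dots,d\}$, define the sample-and-hold map $(H_Sx)_i=x_{\max(S\cap[0,i])}$. Since $M_\lambda$ is affine in each $\lambda_i$,

$$
M_\lambda=\mathbb E[H_S\mid\lambda], \tag{1}
$$

where $S$ contains each $i\ge1$ independently with probability $1-\lambda_i$.

Let $X$ have covariance $\Sigma\succ0$. Its **distortion** is

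$$
\rho=\max_{\lambda\in[0,1]^d}\|\Sigma^{-1/2}M_\lambda\Sigma^{1/2}\|_{\rm op}
=\max_S\max_{w\ne0}\sqrt{\frac{\operatorname{Var}(w^\top H_SX)}{\operatorname{Var}(w^\top X)}}.
$$

The two expressions agree by (1) and convexity. We always have $\rho>1$ (Lemma A.2).

**Notations.** Write $\eta_i=X_i-X_{i-1}$ and

$$
B(\Sigma)=\max_i\operatorname{Var}\eta_i\big/\min_i\operatorname{Var}\eta_i .
$$

Thus $B(\Sigma)=1$ if the series or its increments are stationary.

Set $Kf(x)=\mathbb E_\lambda f(M_\lambda x)$ and $l_{\rm aug}(s,\theta)=\mathbb E_\lambda l(s_\lambda,\theta)$. The population risks of $l$ and $l_{\rm aug}$ are $R$ and $R_{\rm aug}$, with minimizers $\theta_*$ and $\theta_{\rm aug}$. The empirical minimizers on $N$ independent samples are $\hat\theta$ and $\hat\theta_{\rm aug}$. We write $\mathcal R_N$ for expected Rademacher complexity. Minimizers are assumed to exist and suprema to be measurable.

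### 3.2 The Least Possible Distortion

By **$1/f$ noise** we mean the centered Gaussian series in which $X_0$ is standard normal and independent of the increments, and

$$
\operatorname{Cov}(\eta_i,\eta_j)=\frac1{2\pi}\int_{-\pi}^{\pi}2|\sin(\omega/2)|\cos((i-j)\omega)\,d\omega=\frac4{\pi(1-4(i-j)^2)}.
$$

This is fractionally integrated noise of order $1/2$.

**Theorem 3.1 (Optimal distortion).**

1. Every $\Sigma\succ0$ satisfies
$$
\rho\ge\frac2\pi\left(\log\frac d{1+\log B(\Sigma)}-2\log\log d-7\right).
$$
2. For $1/f$ noise, $\rho\le\frac2\pi\log(d+1)+2$.
3. Uniformly in $1\le B\le e^{d-1}$,
$$
\inf_{B(\Sigma)\le B}\rho=\frac2\pi\log\frac d{1+\log B}+O(\log\log d).
$$

Bounded distortion therefore requires increment variances that differ by a factor exponential in $d$.

The theorem also has a geometric consequence. Extend $g\in\mathbb R^{\{1,\dots,d\}}$ by zero to $\mathbb Z$, and define its square variation by

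$$
V(g)^2=\sup_{t_0<\dots<t_n}\sum_j(g_{t_j}-g_{t_{j-1}})^2.
$$

**Corollary 3.2.** The Banach–Mazur distance from the finite James space $(\mathbb R^d,V)$ to Euclidean space is $\frac2\pi\log d+O(\log\log d)$.

The order $\log d$ follows from the classical methods of Section 2. We know of no earlier determination of the constant.

### 3.3 Learning Bound Connecting Original Risk and Augmented Risk

**Assumption 1.** Given $y$, the series has law $\mathcal N(\mu_y,\Sigma)$ with $\Sigma\succ0$.

**Assumption 2.** The closed support of $\mathcal D$ contains $0$ and $1$, and $\mathbb E(1-\lambda_1)^{-a}<\infty$ for all $a<1/\rho^2$.

Assumption 2 holds for the uniform, Beta$(2,2)$ and Beta$(2,5)$ weights used in [1]. It holds for their remaining choice, Beta$(\frac12,\frac12)$, when $\rho^2\ge2$.

**Theorem 3.3 (Learning bound with optimal exponent).** Suppose Assumptions 1 and 2 hold.

1. For each $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$, $\mathcal D$ and the data law, with the following property. For every loss with values in $[0,1]$, with probability at least $1-\delta$,
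$$
R(\hat\theta_{\rm aug})\le C\left(R(\theta_*)^{1/\rho^2}+2\mathcal R_N(l_{\rm aug}\circ\Theta)+\sqrt{\frac{2\log(2/\delta)}N}\right)^{\gamma}.
$$
The same bound without the last two terms holds for $\theta_{\rm aug}$.
2. For the same data law, there is a sequence of problems with $|\Theta|=2$ and $1$-Lipschitz losses in $[0,1]$ such that $0<R(\theta_*)\to0$ and
$$
R(\theta_{\rm aug})\ge R(\theta_*)^{1/\rho^2+o(1)}.
$$

Unlike the bound of [1], this bound tends to zero with the optimal risk and the sampling error. Part 2 shows that the exponent on the optimal risk cannot be raised. By Theorem 3.1, the best exponent among series with $B(\Sigma)=1$ is asymptotic to $\pi^2/(4\log^2d)$.

### 3.4 Bounds That Are Uniform in the Length

Theorem 3.3 fixes $d$ and lets the risk tend to zero. For half-spaces, we can remove this order of limits. For a centered Gaussian series, put

$$
\Pi(u)=\sup\left\{\mathbb P\big(w^\top M_\lambda X>\sqrt{2u}\big):\operatorname{Var}(w^\top X)=1\right\}.
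$$

Before augmentation, each of these half-spaces has probability $e^{-(1+o(1))u}$.

**Theorem 3.4 (Half-spaces).** Let $\mathcal D$ be a Beta law and let $u\to\infty$. The following bounds are uniform in $d$ and $\Sigma$.

1. For $1/f$ noise of any length, $\log\Pi(u)\le-(\frac{\pi^2}4-o(1))\,u/\log^2u$.
2. If $B(\Sigma)=1$ and $d\ge u$, then $\log\Pi(u)\ge-(\frac{\pi^2}4+o(1))\,u/\log^2u$.
3. For white noise with $d\ge u$, $\log\Pi(u)\ge-O(\sqrt{u\log u})$.

### 3.5 Variance Inflation

Let $y$ be a fair sign independent of $x$, and let $l(s,\theta)=\theta^2/2-\theta yf(x)$ for $\theta\in\mathbb R$. Then

$$
\hat\theta=\frac1N\sum_{i=1}^Ny^{(i)}f(x^{(i)}),\qquad
\hat\theta_{\rm aug}=\frac1N\sum_{i=1}^Ny^{(i)}Kf(x^{(i)}).
$$

Both estimators are symmetric about $\theta_*=0$, so bias plays no role. The first is asymptotically normal whenever $f\in L^2$. All $L^p$ norms here refer to the law of $x$.

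**Theorem 3.5 (Moment threshold).** Suppose Assumptions 1 and 2 hold, and let $2\le p<\infty$.

1. If $p>2\rho^2$, then $\sqrt N\,\hat\theta_{\rm aug}$ is asymptotically normal for every $f\in L^p$.
2. If $\rho^2<p\le2\rho^2$, then $\hat\theta_{\rm aug}=o(N^{\rho^2/p-1+\epsilon})$ almost surely, for every $f\in L^p$ and $\epsilon>0$.
3. There is a smooth $f\in L^p$ such that, for every $\epsilon>0$,
$$
\liminf_{N\to\infty}\mathbb P\big(|\hat\theta_{\rm aug}|\ge N^{\rho^2/p-1-\epsilon}\big)\ge\tfrac12.
$$

So RIM can destroy $\sqrt N$-consistency when $p<2\rho^2$, and consistency itself when $p<\rho^2$. Since $\rho>1$, the square integrability assumed in [1] is by itself insufficient for every nondegenerate Gaussian series. We do not decide asymptotic normality at $p=2\rho^2$.

Bounded data and bounded features do not restore variance reduction.

**Theorem 3.6 (Sharp variance factor).** Let $\kappa=\mathbb E(1-\lambda_1)^{-1/2}\in(1,\infty]$. If $x$ has a density that is positive and continuous at some constant series, then

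$$
\sup_{f\text{ bounded},\ \|f\|_2>0}\frac{\operatorname{Var}\hat\theta_{\rm aug}}{\operatorname{Var}\hat\theta}\ge\kappa^{2d}.
$$

Equality holds for the uniform law on $[0,1]^{d+1}$.

For uniform weights the factor is $4^d$. Each time step contributes the constant $4$ of Hardy's inequality [14].

## 4 Examples

**Example 1: White noise.** The squared Euclidean norm of $H_S$ is the length of its longest hold. Hence $\rho^2=d+1$.

**Example 2: Short memory.** If the spectral density lies between $a>0$ and $b$, then $aI\preceq\Sigma\preceq bI$. Hence $\frac ab(d+1)\le\rho^2\le\frac ba(d+1)$. This covers all stationary invertible ARMA models.

**Example 3: Random walk.** The map $H_S$ merges consecutive increments, at most $d$ at a time. For independent increments of equal variance and an independent starting point, $\rho^2=d$.

**Example 4: $1/f$ noise.** Here $\rho^2\sim\frac4{\pi^2}\log^2d$. At $d=500$, the moment threshold is at most $71$. It is $1002$ for white noise and $1000$ for the random walk.

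## 5 Conclusion

For Gaussian series and uniform weights, the distortion determines both the worst-case risk exponent of RIM and its moment threshold. When the increments have equal variance, the distortion is at least $(\frac2\pi-o(1))\log d$, and $1/f$ noise attains this value. These are worst-case statements about losses. They are compatible with the gains that [1] observed on particular tasks, and they show that a theorem guaranteeing such gains on these data must use more structure of the loss.

## References

1. A. M. Aboussalah, M.-J. Kwon, R. G. Patel, C. Chi, C.-G. Lee. Recursive time series data augmentation. arXiv:2207.02891.
2. S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. *JMLR* 21, 2020.
3. K. H. Huang, P. Orbanz, M. Austern. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134.
4. C.-H. Lin, C. Kaushik, E. L. Dyer, V. Muthukumar. The good, the bad and the ugly sides of data augmentation. arXiv:2210.05021.
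5. H. Lawrence et al. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349.
6. Y. Mansour, M. Mohri, A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. *UAI*, 2009.
7. S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
8. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.
9. R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* 14, 1993.
10. G. Bennett. Schur multipliers. *Duke Math. J.* 44, 1977.
11. H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. arXiv:2202.11205.
12. A. Lewko, M. Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. arXiv:1106.0871.
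13. J. Bergh, J. Peetre. On the spaces $V_p$. *Boll. Un. Mat. Ital.* 10, 1974.
14. G. H. Hardy. Notes on some points in the integral calculus, LX. *Messenger of Math.* 54, 1925.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1(1)

The idea is that sample-and-hold turns a filter of norm at most one into a difference operator multiplied by about $\frac1\pi\log d$. Iterating recovers the norm $2$ of the difference operator.

Center $X$, put $Y_t=X_t-X_0$, and write $\|\cdot\|$ for the $L^2$ norm. Scale so that $1\le\|\eta_t\|^2\le B=B(\Sigma)$. Since $H_S$ fixes constant series and the coordinate $x_0$,

$$
\|w^\top H_SY\|\le\rho\|w^\top Y\|\qquad\text{for all }w,S. \tag{2}
$$

Taking $S=\{0,t\}$ gives

$$
\Big|\sum_{s\ge t}w_s\Big|\,\|Y_t\|\le\rho\|w^\top Y\|. \tag{3}
$$

In particular, the choice $w^\top Y=\eta_t$ gives $\|Y_t\|^2\le\rho^2B$.

Let $m=\lceil(1+\log B)\log^2d\rceil\le2(1+\log B)\log^2d$. If $m>d/8$, the claimed bound is negative. If $\rho>\log d$, it is immediate. So assume $m\le d/8$ and $\rho\le\log d$, and set

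$$
L=\left\lfloor\frac{d-1}{2m}\right\rfloor\ge\frac d{4m}.
$$

For $0\le j\le m$ and integers $t\in W_j=[jL,d-jL]$, define

$$
Y^{(j)}_t=\sum_{k=0}^j(-1)^k\binom jkY_{t-kL},\qquad T_j=\sum_{t\in W_j}\|Y_t^{(j)}\|^2.
$$

Then $T_0\le d\rho^2B$.

**Step 1: a filter of norm at most one.** For $-L\le s<L$, let

$$
a_s=\frac1{\pi(s+\frac12)}\left(1-\frac{|s+\frac12|}L\right).
$$

We have

$$
\Big|\sum_sa_se^{\mathrm is\omega}\Big|=\Bigg|\frac4\pi\sum_{\substack{0<k<2L\\k\text{ odd}}}\Big(1-\frac k{2L}\Big)\frac{\sin(k\omega/2)}k\Bigg|\le1,
$$

because the second sum, with its factor $4/\pi$, is a Fejér mean of the square wave $\operatorname{sign}\sin$. Moreover $a_{-1-s}=-a_s$, and

$$
\beta:=\sum_{s=0}^{L-1}a_s=\frac1\pi\left(\sum_{s=0}^{L-1}\frac1{s+\frac12}-1\right)\ge\frac{\log L}\pi.
$$

**Step 2: an upper bound on $T_m$.** Fix $j<m$ and $t\in W_{j+1}$. Let $S$ consist of $0$ and all times congruent to $t$ modulo $L$. For $0\le k\le j$, the map $H_S$ replaces $Y_{t+s-kL}$ by $Y_{t-kL}$ if $0\le s<L$, and by $Y_{t-(k+1)L}$ if $-L\le s<0$. It therefore turns the linear form $\sum_sa_sY^{(j)}_{t+s}$ into

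$$
\beta\big(Y_t^{(j)}-Y_{t-L}^{(j)}\big)=\beta Y_t^{(j+1)}.
$$

Apply (2), square, and sum over $t\in W_{j+1}$. Every index $t+s$ lies in $W_j$. Extend $(Y_t^{(j)})_{t\in W_j}$ by zero. Step 1 and Plancherel's theorem for Hilbert-valued sequences give $\beta^2T_{j+1}\le\rho^2T_j$. Hence

$$
\sqrt{T_m}\le(\rho/\beta)^m\rho\sqrt{dB}. \tag{4}
$$

**Step 3: a lower bound on $T_m$.** Let $k=\lfloor(m-1)/2\rfloor$. Then

$$
\left|\sum_{i=0}^k(-1)^i\binom mi\right|=\binom{m-1}k\ge\frac{2^{m-1}}m.
$$

Applying (3) to the form $Y_t^{(m)}$ at time $t-kL$ gives

$$
\rho\|Y_t^{(m)}\|\ge\frac{2^{m-1}}m\|Y_{t-kL}\|.
$$

The window $W_m$ contains two consecutive times. Every increment has norm at least one, so $\|Y_{t-kL}\|\ge\frac12$ for one of them. Thus

$$
\sqrt{T_m}\ge\frac{2^m}{4m\rho}. \tag{5}
$$

**Step 4: comparison.** By (4) and (5),

$$
(2\beta/\rho)^m\le4m\rho^2\sqrt{dB}\le d^4\sqrt B.
$$

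The choice of $m$ gives $\log(2\beta/\rho)\le4/\log d$. Therefore

$$
\rho\ge\frac2\pi e^{-4/\log d}\log L\ge\frac2\pi(\log L-4).
$$

Finally, $L\ge d/(8(1+\log B)\log^2d)$ and $4+\log8<7$. ∎

### A.2 Proof of Theorem 3.1(2), (3) and Corollary 3.2

For finitely supported $g:\mathbb Z\to\mathbb R$, define

$$
\mathcal E(g)=\frac1{2\pi}\int_{-\pi}^\pi2|\sin(\omega/2)|\,|\hat g(\omega)|^2d\omega
=\sum_{h\ge1}c_h\sum_i(g_{i+h}-g_i)^2, \tag{6}
$$

where $c_h=4/(\pi(4h^2-1))$. The second equality follows from the Fourier series $2|\sin(\omega/2)|=\sum_hc_h(2-2\cos h\omega)$.

Put $r(m)=\frac4\pi\log m+4$. Since $\sum_{h\ge k}c_h=2/(\pi(2k-1))$,

$$
\sum_hc_h\min(h,m)=\frac2\pi\sum_{k=1}^m\frac1{2k-1}\le\frac{r(m)}4. \tag{7}
$$

**Lemma A.1 (Localized energy).** There are numbers $E_n\ge0$ with $\sum_{n\in\mathbb Z}E_n=\mathcal E(g)$ such that, for all $a<b$,

$$
(g_b-g_a)^2\le r(b-a)\sum_{a<n\le b}E_n. \tag{8}
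$$

If $g$ is supported on $m$ consecutive integers, then

$$
\mathcal E(g)\le\tfrac14r(m)V(g)^2,\qquad V(g)^2\le r(m+1)\mathcal E(g). \tag{9}
$$

*Proof.* We use the harmonic extension of $g$. For $t\ge0$, let $G(t)$ have Fourier transform $e^{-2t|\sin(\omega/2)|}\hat g(\omega)$. Set

$$
E_n=\int_0^\infty\left[(G_n-G_{n-1})^2+\tfrac12\big(\dot G_n^2+\dot G_{n-1}^2\big)\right]dt.
$$

Plancherel's theorem gives $\sum_nE_n=\mathcal E(g)$. Also $G_n(t)\to0$ as $t\to\infty$.

Let $\ell=b-a$, and expand

$$
G_{a+j}(t)=\sum_{k=0}^\ell\alpha_k(t)\cos(\pi kj/\ell),\qquad0\le j\le\ell.
$$

These cosines are orthogonal for the weights $(\frac12,1,\dots,1,\frac12)$, with squared norms at least $\ell/2$. Their difference sequences are orthogonal, with squared norms at least $s_k^2\ell/2$, where $s_k=2\sin(\pi k/2\ell)$. Since $\dot\alpha^2+s^2\alpha^2\ge-s(\alpha^2)'$,

$$
\sum_{a<n\le b}E_n\ge\frac\ell2\sum_{k\ge1}\int_0^\infty(\dot\alpha_k^2+s_k^2\alpha_k^2)\,dt\ge\frac\ell2\sum_{k\ge1}s_k\alpha_k(0)^2.
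$$

Now $g_a-g_b=2\sum_{k\text{ odd}}\alpha_k(0)$. Cauchy–Schwarz gives (8) with the constant

$$
\sum_{\substack{k\le\ell\\k\text{ odd}}}\frac4{\ell\sin(\pi k/2\ell)}\le\frac8\pi\Big(1+\frac12\log\ell\Big)+4\Big(1-\frac2\pi\Big)=r(\ell).
$$

Here we used $1/\sin v\le1/v+1-2/\pi$ on $(0,\pi/2]$.

For the first bound in (9), split the inner sum in (6) into residue classes modulo $h$. At most $\min(h,m)$ classes meet the support, and each contributes at most $V(g)^2$. Then use (7).

For the second, the points defining $V(g)$ can be taken among the $m$ supporting integers and their two neighbours. Sum (8) over consecutive pairs of these points. ∎

**Proof of part 2.** Every linear form can be written as $w^\top X=cX_0+\sum_{i=1}^dg_i\eta_i$. Adjoin all integers outside $[1,d]$ to $S$, and let $\sigma(i)=\min(S\cap[i,\infty))$. The map $H_S$ delays the increment $\eta_i$ until time $\sigma(i)$. Hence

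$$
w^\top H_SX=cX_0+\sum_{i=1}^dg_{\sigma(i)}\eta_i.
$$

The sequence $g\circ\sigma$ is supported in $[1,d]$. Since $\sigma$ is nondecreasing, $V(g\circ\sigma)\le V(g)$.

For $1/f$ noise, the two forms have variances $c^2+\mathcal E(g)$ and $c^2+\mathcal E(g\circ\sigma)$. By (9), $\mathcal E(g\circ\sigma)\le\frac14r(d+1)^2\mathcal E(g)$. Thus $\rho\le\frac12r(d+1)$. ∎

**Proof of part 3.** The lower bound is part 1. For the upper bound, set

$$
A=1+\log d,\qquad J=1+\left\lfloor\frac{\log B}{2\log A}\right\rfloor,\qquad\ell=\lceil d/J\rceil.
$$

Split $[1,d]$ into at most $J$ consecutive blocks of length at most $\ell$. On block $j$, use an independent copy of the $1/f$ increments multiplied by $A^j$. Take $X_0$ independent. Then $B(\Sigma)\le A^{2(J-1)}\le B$, and

$$
\operatorname{Var}\sum_ig_i\eta_i=\sum_jA^{2j}\mathcal E(g^{[j]}),
$$

where $g^{[j]}$ is the restriction of $g$ to block $j$.

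We can write $(g\circ\sigma)^{[j]}=g^{[j]}\circ\sigma_j+g_s\mathbf 1_I$. Here $\sigma_j$ is defined after adjoining the complement of block $j$ to $S$, the point $s$ is the first point of $S$ after the block, and $I$ is a possibly empty final segment of the block. Either $g_s=0$, or $s$ lies in a later block $j'$ and $V(g_s\mathbf 1_I)\le\sqrt2|g_s|\le V(g^{[j']})$. So (9) gives

$$
A^j\sqrt{\mathcal E((g\circ\sigma)^{[j]})}\le\frac{r(\ell+1)}2\sum_{j'\ge j}A^{j-j'}\cdot A^{j'}\sqrt{\mathcal E(g^{[j']})}.
$$

By Young's convolution inequality,

$$
\rho\le\frac{r(\ell+1)}{2(1-1/A)}\le\frac2\pi\log\ell+O(1).
$$

Finally, $J\ge(1+\log B)/(1+2\log A)$ and $1+\log B\le d$. Hence $\ell\le(2+2\log A)\,d/(1+\log B)$. ∎

**Proof of Corollary 3.2.** Let $D$ be the distance. By (9), $D\le\frac12r(d+1)$. Choose a Euclidean norm with $|g|\le V(g)\le D|g|$. Take a Gaussian series with independent $X_0$ and $\operatorname{Var}\sum_ig_i\eta_i=|g|^2$.

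Then $|g\circ\sigma|\le V(g)\le D|g|$, so $\rho\le D$. All coordinate vectors have $V=\sqrt2$, so $B(\Sigma)\le D^2=O(\log^2d)$. Apply Theorem 3.1(1). ∎

### A.3 Proof of Theorem 3.3

**Lemma A.2.** Every $\Sigma\succ0$ has $\rho>1$.

*Proof.* Otherwise each $H_S$ is a contractive idempotent for the inner product $\Sigma^{-1}$, and so is self-adjoint. The maps $P_t=H_{\{0,t\}}-H_{\{0\}}$ are then self-adjoint too. But $P_tx=(x_t-x_0)\mathbf 1_{[t,d]}$, so $P_1P_2=0$ while its adjoint $P_2P_1$ is nonzero. ∎

**Lemma A.3 (Gaussian comparison).** Let $x\sim\mathcal N(\mu,\Sigma)$ and suppose Assumption 2 holds. The constants below do not depend on $f$ or $t$.

(a) If $q\ge1$ and $q\rho^2<p<\infty$, then $\|Kf\|_q\le C\|f\|_p$.

(b) If $0<\gamma<1$ and $0\le f\le1$, then $\mathbb Ef\le C(\mathbb EKf)^\gamma$.

(c) There are an affine function $\xi$, with $\xi(x)$ standard normal, and sets $F_t$ of probability at least $e^{-t^2/2-Ct}$ for $t\ge1$, with the following property. For each $0<\rho'<\rho$, there is a set $U$ of weights of positive probability such that $\xi(M_\lambda x)\ge\rho't-C$ for all $x\in F_t$ and $\lambda\in U$.

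*Proof.* Use the coordinates $z=\Sigma^{-1/2}(x-\mu)$, and let $\phi$ be the standard Gaussian density. RIM becomes $Tz=A_\lambda z+b_\lambda$, where

$$
\|A_\lambda\|_{\rm op}\le\rho,\qquad|b_\lambda|\le C,\qquad\det A_\lambda=\prod_i(1-\lambda_i).
$$

(a) By Hölder's inequality and a change of variables,

$$
\int|f\circ T|^q\phi\le\left(\frac{\|f\|_p^p}{\det A_\lambda}\right)^{q/p}\left\|\frac\phi{(\phi\circ T)^{q/p}}\right\|_{L^{p/(p-q)}(dz)}.
$$

The last factor is bounded uniformly in $\lambda$, because $q\rho^2<p$. Thus $\|f\circ T\|_q\le C\|f\|_p\prod_i(1-\lambda_i)^{-1/p}$. Apply Minkowski's inequality and Assumption 2.

(b) Similarly, since $\det A_\lambda\le1$ and $f^{1/\gamma}\le f$,

$$
\mathbb Ef\le\int(f\circ T)(\phi\circ T)\le\left(\int(f\circ T)\phi\right)^\gamma\left\|\frac{\phi\circ T}{\phi^\gamma}\right\|_{L^{1/(1-\gamma)}(dz)}.
$$

For $\lambda$ in a neighbourhood of $0$, we have $|A_\lambda z|^2\ge\frac{1+\gamma}2|z|^2$, so the last factor is bounded. There, $\int(f\circ T)\phi\ge c(\mathbb Ef)^{1/\gamma}$. Integrate over this neighbourhood, which has positive probability.

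(c) Choose a vertex $\lambda^*\in\{0,1\}^d$ and unit vectors $v,v'$ with $\langle v',A_{\lambda^*}v\rangle=\rho$. Take

$$
\xi=\langle v',z\rangle,\qquad F_t=\{|z-tv|\le1\},\qquad U=\{\lambda:\langle v',A_\lambda v\rangle>\rho'\}.
$$

The set $U$ is a neighbourhood of $\lambda^*$, so it has positive probability. On $F_t\times U$, we have $\langle v',Tz\rangle\ge\rho't-\rho-|b_\lambda|$. ∎

**Proof of Theorem 3.3(1).** Let $\Delta$ be the sum of the last two terms in the bound. We may assume $\Delta\le1$. Symmetrization and McDiarmid's inequality bound the one-sided uniform deviation of the empirical augmented risk by $2\mathcal R_N+\sqrt{\log(2/\delta)/2N}$, with probability at least $1-\delta/2$. Together with Hoeffding's inequality at $\theta_*$, this gives

$$
R_{\rm aug}(\hat\theta_{\rm aug})\le R_{\rm aug}(\theta_*)+\Delta
$$

with probability at least $1-\delta$.

Put $\nu=\sqrt\gamma$. Apply Lemma A.3 in each class, using $q=1$ and $p=\rho^2/\nu$ in (a) and the exponent $\nu$ in (b). Since $l^p\le l$, averaging over classes with Jensen's inequality gives

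$$
R_{\rm aug}(\theta)\le CR(\theta)^{\nu/\rho^2},\qquad R(\theta)\le CR_{\rm aug}(\theta)^\nu
$$

for every $\theta$. Combine these three inequalities and use $\Delta\le\Delta^\nu$. For $\theta_{\rm aug}$, take $\Delta=0$. ∎

**Proof of Theorem 3.3(2).** Fix a class $y_0$ of positive probability, and take $\xi$ from Lemma A.3(c) for this class. Define

$$
l(s,1)=\mathbf 1_{y=y_0}\min\big(1,\operatorname{dist}(x,\{\xi\le t\})\big).
$$

Then $0<R(1)\le e^{-t^2/2}$. Apply (c) at $(t+C')/\rho'$ with $C'$ large, and let $\rho'\uparrow\rho$. This gives

$$
R_{\rm aug}(1)\ge\exp\big(-(1+o(1))t^2/(2\rho^2)\big)\qquad(t\to\infty).
$$

Let $l(s,2)$ be the constant $\frac12R_{\rm aug}(1)$. Then $\theta_{\rm aug}=2$. Since $\rho>1$, we have $\theta_*=1$ for large $t$, and $R(2)\ge R(1)^{1/\rho^2+o(1)}$. ∎

### A.4 Proof of Theorem 3.4

Constants here depend only on $\mathcal D$.

**Part 1.** Write $w^\top X=cX_0+\sum_ig_i\eta_i$ with $c^2+\mathcal E(g)=1$. Let $Q=\operatorname{Var}(w^\top M_\lambda X\mid\lambda)$ and $v=g\circ\sigma$. By (1) and Jensen's inequality, for each integer $k\ge1$,

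$$
\|Q\|_k\le c^2+\|\mathcal E(v)\|_k.
$$

On the right, $S$ contains each point of $[1,d]$ independently with probability $1-\mathbb E\lambda_1$, and contains all other integers.

Let $\tau_n$ be the last point of $S$ strictly before $n$, and put $\Lambda_n=\sigma(n+k)-\tau_n+k$. This is $2k$ plus two variables with geometric tails, so $\|\Lambda_n\|_{2k}\le Ck$. Take the deterministic numbers $E_n$ of Lemma A.1 for $g$.

Let $h\le k$. The condition $\sigma(i)<n\le\sigma(i+h)$ holds exactly when $\tau_n-h<i\le\tau_n$. For these $h$ values of $i$, we have $\sigma(i+h)-\sigma(i)\le\Lambda_n$. So (8) gives

$$
\sum_i(v_{i+h}-v_i)^2\le h\sum_nE_nr(\Lambda_n).
$$

Likewise, $i<n\le\sigma(i)$ holds exactly when $\tau_n<i<n$, and then $\sigma(i)-i\le\Lambda_n$. So

$$
\sum_i(v_i-g_i)^2\le\sum_nE_n\Lambda_nr(\Lambda_n).
$$

For $h>k$, use

$$
\sum_i(v_{i+h}-v_i)^2\le2\sum_i(g_{i+h}-g_i)^2+8\sum_i(v_i-g_i)^2
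$$

and $\sum_{h>k}c_h\le1/k$. With (6) and (7), we obtain

$$
\mathcal E(v)\le\sum_nE_n\left[\frac{r(k)}4r(\Lambda_n)+2+\frac{8\Lambda_n}kr(\Lambda_n)\right].
$$

Since $r(\Lambda_n)\le r(k)+2\Lambda_n/k$, Minkowski's inequality gives

$$
\|Q\|_k\le q_k:=\tfrac14r(k)^2+Cr(k)=\big(\tfrac4{\pi^2}+o(1)\big)\log^2k.
$$

Take $k=\lceil u\rceil$ and $\epsilon=1/\log u$. Markov's inequality for $Q^k$ and the Gaussian tail bound give

$$
\Pi(u)\le(1+\epsilon)^{-k}+\exp\left(-\frac u{(1+\epsilon)q_k}\right).
$$

The first term is at most $e^{-u/(2\log u)}$, which is negligible compared with the second.

**Parts 2 and 3.** RIM is causal, so we may restrict to $X_0,\dots,X_n$ for $3\le n\le u$. Let $w$ and $S$ attain the distortion $\rho_n$ of this window, with $\operatorname{Var}(w^\top X)=1$.

With probability at least $n^{-Cn}$, each of $\lambda_1,\dots,\lambda_n$ is within $n^{-2}$ of the corresponding value $\mathbf 1_{i\notin S}$. The mixture (1) then gives weight at least $1-1/n$ to $H_S$. Every other hold map gives standard deviation at most $\rho_n$, so $\sqrt Q\ge(1-2/n)\rho_n$. The Gaussian tail estimate yields

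$$
\log\Pi(u)\ge-Cn\log n-\frac u{(1-2/n)^2\rho_n^2}-C\log u.
$$

For part 2, take $n=\lfloor u/\log^4u\rfloor$ and use Theorem 3.1(1). For part 3, take $n=\lceil\sqrt{u/\log u}\,\rceil$ and use $\rho_n^2=n+1$. ∎

### A.5 Proof of Theorem 3.5

Part 1 follows from Lemma A.3(a) with $q=2$ and the central limit theorem.

For part 2, the same lemma gives $Kf\in L^q$ for all $1<q<p/\rho^2$. The Marcinkiewicz–Zygmund strong law states that sums of $N$ centered i.i.d. variables in $L^q$, with $1<q<2$, are $o(N^{1/q})$ almost surely. Let $q\uparrow p/\rho^2$.

For part 3, take $\xi$ from Lemma A.3(c) and let

$$
f=\frac{e^{\xi^2/(2p)}}{1+\xi^2}.
$$

This function is smooth and belongs to $L^p$. On $F_t$, we have $Kf\ge\exp((1-o(1))\rho'^2t^2/(2p))$.

Put $t^2=2b\log N$ with $0<b<1$. Then $N\mathbb P(F_t)\to\infty$. With probability tending to one, some sample lies in $F_t$, and so

$$
\max_iKf(x^{(i)})\ge N^{b\rho'^2/p-o(1)}.
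$$

Condition on all the series and on all signs except that of the largest term. For at least one of the two values of the remaining sign, $N|\hat\theta_{\rm aug}|$ is at least this maximum. Choose $b$ close to $1$ and $\rho'$ close to $\rho$. ∎

### A.6 Proof of Theorem 3.6

The variance ratio equals $\|Kf\|_2^2/\|f\|_2^2$. The cube is mapped into itself by $M_\lambda$. For the uniform law, a change of variables therefore gives

$$
\|f\circ M_\lambda\|_2\le\|f\|_2\prod_i(1-\lambda_i)^{-1/2}.
$$

Minkowski's inequality gives the upper bound $\kappa^{2d}$.

For the lower bound, RIM commutes with adding a constant, so assume that the given constant series is $0$. Let $D_\epsilon=\operatorname{diag}(\epsilon^{d+1},\dots,\epsilon)$. Since $M_\lambda$ is lower triangular,

$$
D_\epsilon^{-1}M_\lambda D_\epsilon\longrightarrow\Gamma_\lambda=\operatorname{diag}(1,1-\lambda_1,\dots,1-\lambda_d)\qquad(\epsilon\to0).
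$$

Take $f_\epsilon=F\circ D_\epsilon^{-1}$, where $F\ge0$ is nonzero, continuous and compactly supported. Substitute $x=D_\epsilon z$. Continuity and positivity of the density at $0$, together with Fatou's lemma, give

$$
\liminf_{\epsilon\to0}\frac{\|Kf_\epsilon\|_2^2}{\|f_\epsilon\|_2^2}\ge\frac{\int(\mathbb E_\lambda F(\Gamma_\lambda z))^2dz}{\int F^2dz}.
$$

Let $\chi(v)=(1-|v|)_+$ and

$$
F(z)=\prod_{i=0}^dz_i^{-1/2}\chi(n^{-1}\log z_i)
$$

on the positive orthant, with $F=0$ elsewhere. The right side above is the $d$-th power of

$$
\frac1{\int\chi^2}\int\Big(\mathbb E\big[(1-\lambda_1)^{-1/2}\chi\big(v+n^{-1}\log(1-\lambda_1)\big)\big]\Big)^2dv.
$$

By Fatou's lemma, applied twice, its lower limit as $n\to\infty$ is at least $\kappa^2$. ∎
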